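# Free or Confined? Reachable Sets of Muon in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a deep linear network conserves the imbalance between consecutive layers. Muon, which orthogonalizes the gradient of each layer, breaks these laws, and no complete description of its own constraints has been available. We determine the closure of the set of parameters that Muon can reach by a choice of training data. The result holds at any depth, from every initialization whose predictor is nonzero and whose last hidden representation has rank at least two. There are exactly two obstructions. Training is confined to certain *active subspaces*, computed from the initial weights by linear algebra. Moreover, whenever an active subspace is as large as its two neighbours combined, the Muon flow conserves a determinant. We also classify, at every initialization, the points reachable by updating one layer at a time. Finally, we show that for discrete Muon with momentum and Newton–Schulz iterations, only the first obstruction remains.

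## 1. Introduction

Some properties of a trained network are decided before it has seen any data. If the initialization lies in a set that the optimizer cannot leave, then no dataset or sequence of tasks will take it elsewhere. Such sets underlie results on implicit bias, convergence and loss of plasticity. The basic question is to find the smallest one: which parameters can an optimizer reach from a given starting point?

**Conservation laws.** For linear networks, gradient flow preserves the matrices $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ (Saxe et al., 2014; Arora et al., 2018; Du et al., 2018). Marcotte et al. (2023) counted conservation laws through the Lie algebra of the gradient fields, and proved these laws complete for two layers. The preprint *Lost in Discretization* (2027) extends completeness to any depth, near points where the imbalance map has maximal rank and under mild conditions on the widths. These results are local and concern gradient flow.

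**Invariant manifolds.** Li et al. (2022) and Zhao et al. (2025) identify reachable sets with orbits of families of vector fields. The latter pose the problem of finding all data-independent invariant manifolds, and solve it for gradient flow on generic nonlinear two-layer networks. For deep networks, several families of invariant sets are known. They arise from cloned units (Joudaki et al., 2026), linearly dependent units (Zhang et al., 2026), and orthogonal initialization (Yaras et al., 2023). Balanced gradient flow also preserves the rank of the predictor (Bah et al., 2022) and the sign of its determinant (Razin & Cohen, 2020). These works exhibit obstructions without showing that there are no others.

**Muon** (Jordan et al., 2024) replaces the gradient of each layer by an approximation of its polar factor, as in spectral descent (Carlson et al., 2015). Its implicit bias in classification is studied by Gronich & Vardi (2026). In matrix factorization, Rhee et al. (2026) identify a quantity that is conserved once the weights are aligned with the target. To our knowledge, neither the data-independent conservation laws of Muon nor its reachable sets have been classified, even for two linear layers.

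**Our contributions.** We first classify all orbits of single-layer gradient updates, for all widths and all initializations (Theorem 4.3). We then show that Muon can approximate these updates, although it moves all layers simultaneously. This gives the closure of its reachable set (Theorem 4.4). As consequences, we obtain its conservation laws (Corollary 4.6) and the largest rank it can learn from a given initialization (Corollary 4.7). The discrete algorithm is treated in Theorem 5.1.

## 2. Reachable sets for Muon flows

We consider widths $d_0,\dots,d_L\ge1$ and parameters $\theta=(W_1,\dots,W_L)\in\Theta\simeq\mathbb R^D$, with $W_l\in\mathbb R^{d_l\times d_{l-1}}$. We write
$$P_l=W_l\cdots W_1,\qquad Q_l=W_L\cdots W_{l+1},\qquad \Phi=Q_lP_l,$$
with $P_0=I$ and $Q_L=I$. The network computes $x\mapsto\Phi x$ and is trained with the square loss. For a given dataset, the gradient with respect to $W_l$ is $G_l=Q_l^\top EP_{l-1}^\top$, where $E$ is the gradient with respect to $\Phi$.

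### 2.1. The dynamics

We study the flow
$$\dot W_l=-\psi_l(G_l),\qquad 1\le l\le L.\tag{1}$$

**Assumption 2.1.** Each map $\psi_l$ has the following properties.

1. $\psi_l(G)=\alpha_l(G)\,G+G\,M_l(G)\,G$, for a measurable scalar $\alpha_l$ and a measurable matrix $M_l$.
2. On rank-one matrices, $\psi_l(G)=\varphi_l(\|G\|_F)\,G/\|G\|_F$, where $\varphi_l$ is continuous on $(0,\infty)$ and tends to some $\kappa_l\in(0,\infty)$ at infinity.

This covers the exact polar factor, which sets all nonzero singular values to one. It covers the Newton–Schulz map used in practice,
$$\psi(G)=p\big(G/(\|G\|_F+\varepsilon)\big),\tag{2}$$
where $\varepsilon>0$ and the odd polynomial $p$, with $p(1)>0$, acts on singular values. It also covers layerwise normalization and layerwise clipping.

**Definition 2.2.** A *run* is a finite concatenation of solutions of (1) on compact intervals, each with its own dataset, along which $\alpha_l$ and $M_l$ stay bounded. The *reachable set* $\mathcal R(\theta)$ consists of the endpoints of runs started at $\theta$. A *conservation law* is a function on $\Theta$ that is constant along every run.

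Boundedness is automatic for (2). For the exact polar factor it holds when the rank of each $G_l$ is constant on each interval, so that the solution avoids the discontinuities of (1).

### 2.2. Single-layer vector fields

Given $a\in\mathbb R^{d_0}$ and $b\in\mathbb R^{d_L}$, define the forward and backward signals
$$h_l=P_la,\qquad \delta_l=Q_l^\top b.$$
Let $\chi_l^{a,b}$ be the vector field with component $\delta_lh_{l-1}^\top$ in layer $l$ and zero elsewhere. This component does not depend on $W_l$, so the flow of the field is the *shear*
$$W_l\mapsto W_l+t\,\delta_lh_{l-1}^\top.\tag{3}$$
The *orbit* $\mathcal O(\theta)$ is the set of points obtained from $\theta$ by finitely many shears. A shear is a gradient step of size $\eta$ on layer $l$ alone, for the example $(a,\Phi a+tb/\eta)$. Thus $\mathcal O(\theta)$ is the reachable set of block coordinate SGD at any fixed learning rate.

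We use the following classical result (Nagano, 1966; Sussmann, 1973; Agrachev & Sachkov, 2004, Chapter 5).

**Theorem 2.3 (Orbit theorem).** *Consider analytic vector fields whose domains cover an analytic manifold. Their orbits are connected immersed analytic submanifolds, to which the fields are tangent. If the fields are globally defined, the tangent space of an orbit at any point is spanned by the fields and their iterated Lie brackets.*

By Assumption 2.1, a run satisfies $\dot W_l=Q_l^\top A_l(t)P_{l-1}^\top$ with bounded measurable matrices $A_l$. This system is locally Lipschitz in $\theta$ and tangent to every orbit. Hence
$$\mathcal R(\theta)\subseteq\mathcal O(\theta).\tag{4}$$

## 3. The case of two consecutive layers

For a hidden layer $l$, put $Z_l=[\,W_l,\ W_{l+1}^\top\,]\in\mathbb R^{d_l\times(d_{l-1}+d_{l+1})}$. Call the layer *wide* if $d_l\ge d_{l-1}+d_{l+1}$. In that case, let $\omega_l(\theta)$ be the vector of maximal minors of $Z_l$.

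**Proposition 3.1.** *For every wide layer, $\omega_l$ is invariant under shears, and is therefore conserved by (1).*

*Proof.* Since $\delta_l=W_{l+1}^\top\delta_{l+1}$, a shear of layer $l$ adds combinations of the columns of $W_{l+1}^\top$ to those of $W_l$. Since $h_l=W_lh_{l-1}$, a shear of layer $l+1$ does the reverse. These column operations preserve maximal minors, and the other shears fix $Z_l$. ∎

When $L=2$, the gradient fields generate the action of $\mathfrak{so}(d_0,d_2)$ on the columns of $Z_1$ (Marcotte et al., 2023). The single-layer fields generate the larger algebra $\mathfrak{sl}(d_0+d_2)$. If $\omega_1\neq0$, what survives of the imbalance matrix is its range and the product of its nonzero eigenvalues.

## 4. Deeper networks

### 4.1. Active subspaces and volumes

The next definition is analogous to the Kalman decomposition of a linear control system.

**Definition 4.1.** The *active subspaces* $U_l=U_l(\theta)\subseteq\mathbb R^{d_l}$ form the smallest family such that
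$$U_0=\mathbb R^{d_0},\quad U_L=\mathbb R^{d_L},\quad W_lU_{l-1}\subseteq U_l,\quad W_l^\top U_l\subseteq U_{l-1}.\tag{5}$$
We set $u_l=\dim U_l$. A hidden layer is *tight* if $u_l=u_{l-1}+u_{l+1}$.

These spaces are obtained by applying the matrices $W_l$ and $W_l^\top$ to the input and output spaces until the spans stop growing. By (5), each $W_l$ is the direct sum of an active block $U_{l-1}\to U_l$ and an inactive block $U_{l-1}^\perp\to U_l^\perp$. Let $\mathcal A(\theta)$ be the affine space of parameters obtained from $\theta$ by changing only the active blocks.

For a tight layer and $\theta'\in\mathcal A(\theta)$, let $\mathrm{vol}_l(\theta')$ be the determinant, in fixed orthonormal bases, of
$$Z_l(\theta'):U_{l-1}\oplus U_{l+1}\to U_l.$$
Minimality of the family gives $U_l=W_lU_{l-1}+W_{l+1}^\top U_{l+1}$, so $\mathrm{vol}_l(\theta)\ne0$. Define
$$\mathcal V(\theta)=\{\theta'\in\mathcal A(\theta):\ \mathrm{vol}_l(\theta')=\mathrm{vol}_l(\theta)\text{ for every tight }l\}.$$

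**Proposition 4.2.** *The active subspaces are constant on $\mathcal O(\theta)$, and $\mathcal O(\theta)\subseteq\mathcal V(\theta)$.*

*Proof.* On $\mathcal A(\theta)$ we have $h_l,\delta_l\in U_l(\theta)$, so shears preserve $\mathcal A(\theta)$. They preserve the volumes as in Proposition 3.1. Every $\theta'\in\mathcal A(\theta)$ satisfies $U_l(\theta')\subseteq U_l(\theta)$, and equality holds on the orbit because shears are reversible. ∎

### 4.2. Orbits of single-layer updates

Call $\theta$ *frozen* if all fields $\chi_l^{a,b}$ vanish there. Equivalently, $P_l=0$ and $Q_l=0$ for some $l$. A frozen point is its own orbit. The following theorem describes all other orbits (see Appendix A for a proof).

**Theorem 4.3.** *For any depth, any widths and any $\theta$ that is not frozen,*
$$\mathcal O(\theta)=\{\theta'\in\mathcal V(\theta):\ \theta'\text{ is not frozen and }U_l(\theta')=U_l(\theta)\text{ for all }l\}.$$
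*The complement of this set in $\mathcal V(\theta)$ has codimension at least two.*

### 4.3. What Muon can reach

Muon does not let us choose which layer to update. However, on a single example it divides the gradient of layer $l$ by $|\delta_l|\,|h_{l-1}|$. These normalizers involve square roots of different quadratic forms in the input, and this is enough to separate the layers. We assume
$$\Phi(\theta)\neq0\qquad\text{and}\qquad \operatorname{rank}(W_{L-1}\cdots W_1)\ge2.\tag{H}$$
This allows scalar outputs, as well as balanced, orthogonal and rank-deficient weights.

**Theorem 4.4.** *Under Assumption 2.1, every $\theta$ satisfying (H) has $\overline{\mathcal R(\theta)}=\mathcal V(\theta)$.*

The proof is in Appendix B.

**Remark 4.5.** Some rank condition is needed. If all widths equal one, the exact polar flow is sign descent. For two layers it then conserves $|W_1|-|W_2|$ (Marcotte et al., 2025).

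We state two consequences, proved in Appendix C.

**Corollary 4.6.** *Let $d_0,\dots,d_{L-1}\ge2$. Every continuous conservation law of (1) takes the same value at $\theta$ and $\theta'$ whenever $\omega_l(\theta)=\omega_l(\theta')\neq0$ for all wide layers. In particular, a nonconstant continuous law exists if and only if some hidden layer is wide.*

**Corollary 4.7.** *Under (H), the closure of $\Phi(\mathcal R(\theta))$ is the set of all matrices of rank at most $\min_l u_l$.*

**Example 4.8.** Three initializations illustrate the theorem.

- *Identity.* If all $W_l=I_n$ with $n\ge2$, every subspace is full and no layer is tight. Muon reaches a dense subset of $\Theta$. Unlike gradient flow, it can change the sign of $\det\Phi$.
- *Orthogonal inner layers.* If $W_2,\dots,W_{L-1}$ are orthogonal, then $U_l=\operatorname{range}P_l+\operatorname{range}Q_l^\top$. Muon uses at most $d_0+d_L$ directions per layer, whatever the width.
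- *Low rank.* If the $W_l$ are generic $n\times n$ matrices of rank $k$, with $L\ge2$ and $2\le k\le n/2$, then $U_l=\operatorname{range}Z_l$ has dimension $2k$. Muon can double the rank of the predictor and can go no further.

## 5. Reachable sets for *discrete* dynamics

We now consider Muon with momentum $\beta\in[0,1)$ and the map (2):
$$B_l^{k+1}=\beta B_l^k+G_l^k,\qquad W_l^{k+1}=W_l^k-\eta_k\,\psi(B_l^{k+1}),\qquad B_l^0=0.\tag{6}$$
Simultaneous finite steps change the volumes. The next theorem, proved in Appendix D, shows that they can set them to any value.

**Theorem 5.1.** *Let $\theta$ satisfy (H) and fix $\bar\eta>0$. The iterates of (6) started at $\theta$, over all sequences of examples and all step sizes in $(0,\bar\eta]$, form a dense subset of $\mathcal A(\theta)$.*

## Conclusion

Under (H), active subspaces and volumes determine the closure of the reachable set of the Muon flow on a deep linear network. For the discrete algorithm, the subspaces alone determine it. These results allow the data to be chosen freely and do not bound the training time. They do not cover nonlinear activations or weight decay. Plain gradient flow lacks the normalization used in Appendix B, and we leave its orbits at degenerate initializations open.

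## A. Proof of Theorem 4.3 (orbits of single-layer updates)

### A.1. Reduction and conventions

Call $\theta$ *minimal* if $U_l=\mathbb R^{d_l}$ for all $l$. The inactive blocks are constant and do not enter the dynamics, so we discard them and assume that $\theta$ is minimal. The remaining widths are positive because $\theta$ is not frozen.

Let $m$ be the number of tight layers, and let $\Theta^\times$ be the set where all their volumes are nonzero. Two tight layers cannot be adjacent, so their volumes involve disjoint matrices. A *level set* will mean a fibre of the volume map on $\Theta^\times$. Each is a product of a vector space and of cosets of special linear groups. This gives two facts.

- **(F1)** Level sets are connected analytic manifolds of dimension $D-m$. They are permuted transitively by positive rescalings of individual matrices and by reflections of hidden spaces.
- **(F2)** Let $\mathcal Z$ be algebraic and invariant under these rescalings. If $\mathcal Z\cap\Theta^\times$ has codimension at least $c$, then $\mathcal Z$ has codimension at least $c$ in each level set $\mathcal V$. Indeed, rescaling embeds $\mathcal V\times\mathbb R_{>0}^m$ as an open subset of $\Theta^\times$.

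We use standard properties of semialgebraic sets (Bochnak et al., 1998). They admit analytic stratifications, and a closed one of codimension at least two cannot disconnect a connected semialgebraic manifold.

Write $\mathcal O=\mathcal O(\theta)$, and let $Xf$ denote the derivative of $f$ along a field $X$. Direct computation gives
$$\chi_l^{a,b}h_l=|h_{l-1}|^2\delta_l,\qquad \chi_{l+1}^{a,b}\delta_l=|\delta_{l+1}|^2h_l.\tag{7}$$
In particular, $\chi_l^{a,b}(b^\top\Phi a)=|\delta_l|^2|h_{l-1}|^2$. Since $\theta$ is not frozen, $\Phi$ does not vanish identically on $\mathcal O$. By analyticity, $\Phi$ and all $P_l,Q_l$ are nonzero on a dense open subset of $\mathcal O$.

### A.2. Two lemmas on the forward signals

**Lemma A.1.** *Let $l$ be a hidden layer. If a fixed vector $n$ satisfies $P_l^\top n=0$ on $\mathcal O$, then $n=0$.*

*Proof.* Let $N_l$ be the space of these vectors, and set $N_0=N_L=\{0\}$. By (7), $\langle n,h_l\rangle$ vanishes on $\mathcal O$ for all $a$ if and only if $\langle n,\delta_l\rangle$ vanishes on $\mathcal O$ for all $b$. Hence $N_l$ is also the space of vectors killed by $Q_l$ throughout $\mathcal O$.

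For $n\in N_l$, formula (3) then shows that $W_l^\top n$ and $W_{l+1}n$ are constant on $\mathcal O$. The first is killed by $P_{l-1}^\top$ and the second by $Q_{l+1}$, so they belong to $N_{l-1}$ and $N_{l+1}$ respectively. The family $(N_l^\perp)$ therefore satisfies (5), and minimality gives $N_l=\{0\}$. ∎

**Lemma A.2.** *Let $L\ge2$, $j=L-1$ and $S=W_jW_j^\top$. There is a nonempty open set $\Omega\subseteq\mathcal O$ on which $\Phi\neq0$, the rank of $W_j$ is constant, and*
$$\operatorname{span}\{S^kP_ja:\ k\ge0,\ a\in\mathbb R^{d_0}\}=\operatorname{range}W_j.\tag{8}$$

*Proof.* Choose a connected open set $\Omega$ on which $\Phi\neq0$ and on which the rank and eigenvalue multiplicities of $S$ are constant. The eigenvalues $\mu$ and spectral projectors $\Pi$ are analytic there, and locally depend only on $W_j$. Shrink $\Omega$ so that every $\Pi P_j$ has constant rank.

The left side of (8) is the sum of the ranges of the matrices $\Pi P_j$. Suppose that (8) fails. Then there is a branch $\mu>0$ whose eigenspace contains, at each point of $\Omega$, a unit vector $n$ orthogonal to $\operatorname{range}P_j$.

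Let a dot denote the derivative along $\chi_j^{a,b}$. Then $\dot S=\delta_jh_j^\top+h_j\delta_j^\top$, and differentiating $(S-\mu)\Pi=0$ gives
$$(\dot S-\dot\mu)\Pi+(S-\mu)\dot\Pi=0.\tag{9}$$
Multiplying by $\Pi$ on the left yields $\Pi\dot S\Pi=\dot\mu\Pi$. Testing against $n$ gives $\dot\mu=0$. Therefore $|\Pi\delta_j|^2|\Pi h_j|^2=0$ for all $a,b$ and all points of $\Om ega$. By analyticity, one of the two factors vanishes identically.

We claim that both do. If $\Pi\delta_j\equiv0$, differentiating along $\chi_{j+1}^{a,b}$, which fixes $\Pi$, gives $\Pi h_j\equiv0$. Conversely, suppose $\Pi h_j\equiv0$. Then $j\ge2$, since $\Pi W_j\neq0$. Differentiating along $\chi_{j-1}^{a,b}$ gives $\mu|h_{j-2}|^2\Pi\delta_j\equiv0$, which proves the claim.

Consequently $\dot S\Pi=0$, and (9) gives $\dot\Pi=\Pi\dot\Pi$. By symmetry $\dot\Pi=\Pi\dot\Pi\Pi$, which is zero because $\Pi^2=\Pi$. The fields of the other layers also fix $\Pi$, so $\Pi$ is constant on $\Omega$ by Theorem 2.3. This fixed nonzero projector satisfies $\Pi P_j=0$ on $\Omega$, hence on $\mathcal O$. This contradicts Lemma A.1. ∎

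### A.3. The orbit is open in its level set

**Lemma A.3.** *If $\theta$ is minimal and not frozen, then $\dim\mathcal O=D-m$.*

*Proof.* Proposition 4.2 gives the upper bound. We prove the lower bound by induction on $L$. For $L=1$, shears generate all translations.

Let $L\ge2$ and write points as $(\theta',W_L)$. For $l<L$ and $y\in\mathbb R^{d_{L-1}}$, let $\tau_l^{a,y}$ be the single-layer field of the truncated network $\theta'$. Pointwise, $\chi_l^{a,b}=\tau_l^{a,W_L^\top b}$. For a polynomial map $v(\theta')\in\mathbb R^{d_{L-1}}$, let $b\otimes v$ be the field that moves only $W_L$, with velocity $bv^\top$.

The polynomial fields tangent to $\mathcal O$ form a Lie algebra $\mathfrak g$, which contains $b\otimes h_{L-1}$. By density, a scalar factor that is not identically zero on $\mathcal O$ can be cancelled from an element of $\mathfrak g$. With the convention $[X,Y]=\mathrm dY(X)-\mathrm dX(Y)$, for $l<L$ we have
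$$[b\otimes v,\chi_l^{a,b'}]=\langle b,b'\rangle\,\tau_l^{a,v}-b\otimes\mathrm dv\big(\tau_l^{a,W_L^\top b'}\big).\tag{10}$$
For $|b|=1$, a second bracket gives
$$\big[b\otimes w,[b\otimes v,\chi_l^{a,b}]\big]=-\,b\otimes\big(\mathrm dv(\tau_l^{a,w})+\mathrm dw(\tau_l^{a,v})\big).\tag{11}$$

*1st step: fields that move only the last layer.* Let $L\ge3$. The field $\tau_{L-2}^{a,y}$ fixes $S$ and moves $h_{L-1}$ with velocity $|h_{L-3}|^2Sy$. Take $l=L-2$, $v=S^kh_{L-1}$ and $w=h_{L-1}$ in (11). The result is $-2|h_{L-3}|^2\,b\otimes S^{k+1}h_{L-1}$. If $h_{L-3}$ vanishes on $\mathcal O$, so does $h_{L-1}$. In either case, induction on $k$ gives
$$b\otimes S^kP_{L-1}a\in\mathfrak g\qquad\text{for all }a,b,k.\tag{12}$$
On the set $\Omega$ of Lemma A.2, the vectors $S^kP_{L-1}a$ span $\operatorname{range}W_{L-1}$. For $L=2$, those with $k=0$ already span it, and we use only these.

Next take $l=L-1$, $v=h_{L-1}$ and $b\perp b'$ in (10). Cancelling $|h_{L-2}|^2$ shows that the field $\dot W_L=bb'^\top W_L$ belongs to $\mathfrak g$. The matrices $bb'^\top$ with $b\perp b'$ span the traceless matrices.

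*2nd step: the truncated network.* Shrink $\Omega$ so that the projection onto $\theta'$ has constant rank and maps $\Omega$ onto a submanifold $\mathcal M$.

At a point of $\Omega$, the projected tangent space contains $\tau_l^{a,y}$ for $y\in\operatorname{range}W_L^\top$, by the definition of $\chi_l^{a,b}$. It also contains $\tau_l^{a,y}$ for $y\in\operatorname{range}W_{L-1}$, by (10) and (12). These two ranges span $\mathbb R^{d_{L-1}}$ by minimality. Thus all the fields $\tau_l^{a,y}$, and hence their brackets, are tangent to $\mathcal M$.

Every point of $\mathcal M$ is minimal for the truncated network, and is not frozen since $P_{L-1}\neq0$. Moreover, $\mathcal M$ lies in one level set of that network. By the induction hypothesis and Theorem 2.3, $\mathcal M$ is open in this level set. Its dimension is $D-d_Ld_{L-1}-m'$, where $m'$ counts the tight layers below $L-1$. By (F2), the constant rank of $W_{L-1}$ on $\mathcal M$ is $\min(d_{L-2},d_{L-1})$.

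*3rd step: counting.* Let $K=(\operatorname{range}W_{L-1})^\perp$, which has dimension $q=\max(d_{L-1}-d_{L-2},0)$. By minimality, $W_L$ is injective on $K$. Hence $q\le d_L$, with equality exactly when layer $L-1$ is tight.

The fields (12) give all variations of $W_L$ that vanish on $K$. Left multiplication by traceless matrices gives all variations of $W_L|_K$ if $q<d_L$, and a hyperplane of them if $q=d_L$. The fibres of the projection therefore have dimension at least $d_Ld_{L-1}-(m-m')$. Adding $\dim\mathcal M$ gives $D-m$. ∎

### A.4. Each level set contains a single open orbit

Let $\mathcal Z\subset\Theta$ be the set of points that are frozen or not minimal. It is algebraic, since each $U_l$ is spanned by the columns of finitely many products of the weights and their transposes. It is invariant under shears, rescalings and reflections. Since $\theta\notin\mathcal Z$, fact (F1) shows that every level set has a point outside $\mathcal Z$. By Lemma A.3, every level set contains an open orbit.

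Suppose that $\mathcal Z$ has an irreducible component of dimension $D-1$ that meets $\Theta^\times$. Its ideal is a prime of height one, so it is generated by a polynomial $f$.

A one-parameter group of shears $s_t$ permutes the finitely many components of $\mathcal Z$. It fixes each of them, because $\mathbb R$ has no nontrivial finite quotient. Thus $f\circ s_t=c(t)f$, where $c$ is a polynomial with $c(t)c(-t)=1$ and $c(0)=1$. It follows that $c\equiv1$.

So $f$ is constant on orbits, and by analyticity on level sets. Then $\mathcal Z$ contains an entire level set, a contradiction.

By (F2), $\mathcal Z$ has codimension at least two in $\mathcal V(\theta)$. The set $\mathcal V(\theta)\setminus\mathcal Z$ is therefore connected. Lemma A.3 partitions it into open orbits, so it equals $\mathcal O(\theta)$. ∎

## B. Proof of Theorem 4.4 (reachable set of the Muon flow)

The inclusion $\overline{\mathcal R(\theta)}\subseteq\mathcal V(\theta)$ follows from (4) and Proposition 4.2. For the converse, consider the analytic fields
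$$\xi^{a,b}=\sum_{l=1}^L\kappa_l\,\frac{\chi_l^{a,b}}{|\delta_l|\,|h_{l-1}|}\qquad\text{on }\{b^\top\Phi a\neq0\}.$$
Their domains cover $\{\Phi\neq0\}$, and $\xi^{a,-b}=-\xi^{a,b}$.

For the single example $(a,cb)$, we have $-G_l=Q_l^\top(cb-\Phi a)h_{l-1}^\top$. As $c\to\infty$, the right side of (1) converges to $\xi^{a,b}$, uniformly on compact subsets of its domain. By Peano's theorem and Grönwall's inequality, the corresponding runs exist and converge to the flow of $\xi^{a,b}$. Hence $\overline{\mathcal R(\theta)}$ is invariant under these flows, and it suffices to prove the following.

**Proposition B.1.** *Let $\theta$ satisfy (H). A closed set that contains $\theta$ and is invariant under the flows of all $\xi^{a,b}$ contains $\mathcal V(\theta)$.*

We first separate the layers.

**Lemma B.2.** *Let $\mathcal M\subseteq\{\Phi\neq0\}$ be a connected analytic submanifold to which every $\xi^{a,b}$ is tangent. If $\operatorname{rank}P_{j-1}\ge2$ at some point of $\mathcal M$, then every $\chi_l^{a,b}$ with $l\le j$ is tangent to $\mathcal M$.*

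*Proof.* Put $T_l=P_l^\top P_l$. Call layers $l$ and $k$ equivalent if $T_{l-1}$ and $T_{k-1}$ are proportional at every point of $\mathcal M$. On a dense open subset, all these matrices have their maximal rank on $\mathcal M$, and inequivalent layers have nonproportional matrices. Since tangency is a closed condition, we work on this subset.

*1st step: separating the classes.* Fix a point, a vector $\nu$ normal to $\mathcal M$, and $b$ with $\Phi^\top b\neq0$. For $a$ in an open set,
$$\sum_l\frac{\lambda_l(a)}{\sqrt{a^\top T_{l-1}a}}=0,\qquad\text{where }\lambda_l(a)=\kappa_l\frac{\langle\nu,\chi_l^{a,b}\rangle}{|\delta_l|}\text{ is linear in }a.$$
A positive semidefinite quadratic form of rank at least two is irreducible over $\mathbb R$. The forms of rank one are squares, and they belong to a single class because the kernels of the $T_l$ are nested. Thus the ratio of two forms from different classes is not a square in the field $\mathbb R(a)$.

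Square roots of elements with pairwise nonsquare ratios are linearly independent over that field, by Kummer theory (Lang, 2002, Chapter VI, §8). The sum therefore vanishes class by class. This shows that, for each class $C$, the part $\xi_C^{a,b}$ of $\xi^{a,b}$ supported on the layers in $C$ is tangent to $\mathcal M$.

*2nd step: each of the first $j$ layers is alone in its class.* Suppose not, and let $k$ be the first layer that is equivalent to an earlier layer $l$. The ranks of the $T_i$ are nonincreasing in $i$, and some nontrivial class has rank at least two. Hence $T_{k-1}$ and $T_{l-1}$ have rank at least two.

Let $C$ be the class of $k-1$. By the choice of $k$, the field $\xi_C^{a,b}$ fixes layers $1,\dots,k-2$, so it fixes $T_{l-1}$. The derivative of $T_{k-1}$ along this field must then be a multiple of $T_{l-1}$. But this derivative is a positive multiple of
$$xy^\top+yx^\top,\qquad x=\Phi^\top b\neq0,\quad y=T_{k-2}a\neq0.$$
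This matrix is nonzero and has at most one eigenvalue of each sign. It cannot be a multiple of a positive semidefinite matrix of rank at least two, so we have a contradiction.

Thus $\chi_l^{a,b}$ is tangent to $\mathcal M$ for $l\le j$ whenever $b^\top\Phi a\ne0$, and by continuity for all $a,b$. ∎

*Proof of Proposition B.1.* As in Appendix A, assume that $\theta$ is minimal. Then (H) gives $d_0,\dots,d_{L-1}\ge2$. Let $\mathcal X=\mathcal O(\theta)\setminus\{\Phi=0\}$, which is open and dense in $\mathcal V(\theta)$. We show that $\mathcal X$ is a single orbit of the fields $\xi^{a,b}$.

*1st step: $\mathcal X$ is connected.* Suppose that $\{\Phi=0\}$ contains a hypersurface of $\mathcal O(\theta)$. At its points, the differential of $\Phi|_{\mathcal O(\theta)}$ has rank at most one.

The image of this differential contains the matrices $\chi_l^{a,b}\Phi=Q_lQ_l^\top b\,(T_{l-1}a)^\top$, which span a space of dimension $\operatorname{rank}Q_l\cdot\operatorname{rank}P_{l-1}$. Let $j\ge1$ be the first index with $\operatorname{rank}P_j\le1$. It follows that $Q_j=0$, and so $j<L$.

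The conditions $\operatorname{rank}P_j\le1$ and $Q_j=0$ are proper algebraic conditions on disjoint sets of variables. By (F2), together they have codimension at least two in $\mathcal V(\theta)$, a contradiction. Hence $\mathcal X$ is connected.

*2nd step: open orbits.* Put $\Sigma_j=\mathcal X\cap\{\operatorname{rank}P_j\le1\}$. These sets increase with $j$. The set $\Sigma_0$ is empty, and $\Sigma=\Sigma_{L-1}$ has positive codimension.

By Lemma B.2, a $\xi$-orbit that meets $\mathcal X\setminus\Sigma$ is tangent to every $\chi_l^{a,b}$. By Theorem 2.3, it is open in $\mathcal X$. Each connected component of $\mathcal X\setminus\Sigma$ therefore lies in one $\xi$-orbit.

*3rd step: crossing $\Sigma$.* Stratify $\Sigma$ compatibly with the $\Sigma_j$, and remove from $\mathcal X$ the closure of the strata of codimension at least two. The remaining set is still connected. Near each of its points in $\Sigma$, the set $\Sigma$ is a connected analytic hypersurface $\mathcal M$. For some $j$, this hypersurface coincides locally with $\Sigma_j$ and misses $\Sigma_{j-1}$.

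Suppose that all $\xi^{a,b}$ are tangent to $\mathcal M$. The fields $\chi_l^{a,b}$ with $l\le j$ are then tangent by Lemma B.2. Those with $l>j$ are tangent because they fix $P_j$. This is impossible, since these fields and their brackets span the tangent space of $\mathcal X$.

So some $\xi^{a,b}$ crosses $\mathcal M$ transversally, and the two sides of $\mathcal M$ lie in the same orbit. By connectedness, all of $\mathcal X\setminus\Sigma$ lies in the $\xi$-orbit of $\theta$. This dense subset of $\mathcal X$ is all that we need: its closure is $\mathcal V(\theta)$, which proves the proposition. ∎

## C. Proofs of Corollaries 4.6 and 4.7 (laws and attainable rank)

*Proof of Corollary 4.6.* For almost every $\theta$, the positive singular values of each $W_l$ are simple, and none of the corresponding right singular vectors is orthogonal to $\operatorname{range}P_{l-1}$. The vectors $(W_lW_l^\top)^kP_la$ then span $\operatorname{range}W_l$, so this range lies in $U_l$. The transposed argument applies to $W_{l+1}^\top$. Thus, generically,
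$$U_l=\operatorname{range}Z_l,\qquad u_l=\min(d_l,\ d_{l-1}+d_{l+1}),$$
and the inactive blocks vanish.

A wide layer has $u_l>d_{l\pm1}$, so its neighbours are neither wide nor tight. It follows that the tight layers are exactly the wide ones. Two matrices of full column rank have the same maximal minors exactly when they have the same range and the same determinant in that range. Hence, for generic $\theta$, the set $\mathcal V(\theta)$ is the fibre of the map $(\omega_l)_{l\text{ wide}}$ through $\theta$, and (H) holds.

Positive rescalings and orthogonal changes of hidden bases preserve these generic conditions. They act transitively on the fibres where every $\omega_l$ is nonzero. Each such fibre is therefore the closure of a reachable set, by Theorem 4.4, and a continuous law is constant on it.

If no layer is wide, the only fibre is $\Theta$. Otherwise, Proposition 3.1 supplies a nonconstant law. ∎

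*Proof of Corollary 4.7.* On $\mathcal V(\theta)$, the predictor factors through every $U_l$, which gives the rank bound.

Conversely, any matrix of rank at most $\min_lu_l$ is a product of active blocks. At each tight layer, let $M$ be the product of the two adjacent active blocks. Refactor it, in the chosen bases, by setting
$$Z_l=\begin{pmatrix}I&M^\top\\0&N\end{pmatrix}.$$
This preserves $M$ and gives volume $\det N$, which is arbitrary. Tight layers involve disjoint matrices, so the resulting point can be placed in $\mathcal V(\theta)$. Theorem 4.4 and the continuity of $\Phi$ conclude the proof. ∎

## D. Proof of Theorem 5.1 (discrete dynamics)

On $\mathcal A(\theta)$, the gradient $G_l$ is supported on the active block. This property is preserved by linear combinations and by (2), so all iterates lie in $\mathcal A(\theta)$. We may therefore assume that $\theta$ is minimal. Let $\mathcal C$ be the closure of the set of iterates, and take $\kappa_l=\kappa=p(1)$.

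*1st step: overriding the momentum.* At an iterate with $b^\top\Phi a\neq0$, use the example $(a,cb)$ and let $c\to\infty$. The new gradient dominates the buffer, and the next iterate converges to the image of the current one under
$$\theta'\mapsto\theta'+\eta\,\xi^{a,b}(\theta').\tag{13}$$
So $\mathcal C$ is invariant under (13) for every $\eta\in(0,\bar\eta]$. By convergence of the Euler scheme, it is invariant under the flows of the $\xi^{a,b}$.

Call a point *good* if it is minimal and satisfies (H). By Proposition B.1, if $\mathcal C$ contains a good point, it contains the level set of that point. Good points are dense in every level set, by (F2). If there is no tight layer, the proof is complete.

*2nd step: the change of volume.* At a tight layer, (13) multiplies $Z_l$ on the right by $\left(\begin{smallmatrix}I&B\\A&I\end{smallmatrix}\right)$, where
$$A=\frac{\eta\kappa\,\delta_{l+1}h_{l-1}^\top}{|\delta_l|\,|h_{l-1}|},\qquad B=\frac{\eta\kappa\,h_{l-1}\delta_{l+1}^\top}{|\delta_{l+1}|\,|h_l|}.$$
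These matrices have rank one, so $\mathrm{vol}_l$ is multiplied by
$$1-\operatorname{tr}(AB)=1-\eta^2\kappa^2\rho_l,\qquad \rho_l=\frac{|\delta_{l+1}|\,|h_{l-1}|}{|\delta_l|\,|h_l|}.$$

Within a level set, the numbers $\rho_l$ can be given arbitrary positive values. Indeed, since $d_{l-1}\ge2$, for any $s>0$ there is $g\in\mathrm{SL}(d_{l-1})$ with $gh_{l-1}=sh_{l-1}$. Replacing $W_l$ by $W_lg$ preserves all volumes and keeps $b^\top\Phi a\neq0$. It divides $\rho_l$ by $s$ and leaves $\rho_k$ unchanged for $k>l$. We can therefore adjust the tight layers from last to first.

*3rd step: conclusion.* Let $\mathcal S\subseteq(\mathbb R\setminus\{0\})^m$ be the set of volume vectors whose level set lies in $\mathcal C$. It is nonempty. It is also relatively closed, because nearby level sets are small rescalings of one another.

From a good point, (13) gives a good point for all but finitely many $\eta$, since the points that are not good form an algebraic set. By the second step and approximation, $\mathcal S$ is stable under multiplication of its coordinates by arbitrary nonzero factors smaller than one. Every nonzero real number is a product of two such factors. Hence $\mathcal C$ contains $\Theta^\times$, which is dense in $\mathcal A(\theta)$. ∎
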